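\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\intercal}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bvec}{\operatorname{bvec}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bc}[1]{\boldsymbol{\mathcal{#1}}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ecal}{\mathcal{E}}

\begin{document}

\title{Partial Sharing under Model Poisoning:
Convergence of PSO-Fed via Two Scalar Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Partial-sharing online federated learning (PSO-Fed) exchanges only a few
model entries per iteration. Lari, Arablouei, Gogineni, and Werner gave
stepsize conditions for its mean and mean-square convergence under random
model poisoning, together with a formula for its steady-state mean square
error (MSE). We give a short proof based on two scalar inequalities, one
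for the server and one for the worst client. It recovers the whole stepsize
range for mean convergence. It also recovers the whole mean-square range
when the inputs have independent zero-mean entries, which includes the
model for which that range was originally evaluated. For correlated
entries, we show that the original mean-square claim is false, even with
Gaussian data, and prove a replacement. The same argument yields an exact
series for the MSE. The series sums to the original formula under the
independence of uploads and downloads that this formula implicitly
requires.
\end{abstract}

\begin{IEEEkeywords}
Federated learning, partial sharing, model poisoning, mean-square
stability, Jensen's inequality.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{I}{n} federated learning~\cite{mcmahan}, clients train a
common model by exchanging parameters with a server while keeping their
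data. The PSO-Fed algorithm~\cite{psofed} lowers the cost of this exchange
by sending only some entries of each model, as partial diffusion does in
adaptive networks~\cite{partial}. If some clients are Byzantine and corrupt
what they send, one needs to know whether the algorithm remains stable and
how much accuracy it loses.

Lari \emph{et al.}~\cite{lari} addressed these questions for linear
regression. Their main result consists of a condition for mean convergence,
a condition for mean-square convergence, and a three-term formula for the
steady-state mean square error (MSE). Their derivation vectorizes the
second moments of the whole network, bounds block Kronecker products in a
block maximum norm, and invokes a spectral theorem for quadratic matrix
polynomials. A related analysis of an asynchronous variant also works with
extended network matrices and neglects higher powers of the
stepsize~\cite{pao}. Recent work on federated conformal prediction takes
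the results of~\cite{lari} as lemmas~\cite{prism}. We know of no other
proof of them.

A lighter method exists for diffusion networks that exchange whole vectors.
Chen and Sayed~\cite{chen} keep one mean-square error per node, pass it
through the combination step by convexity, and obtain a contraction in the
maximum norm. This is the closest precedent for our proof. We also borrow
weighted maximum norms from the theory of asynchronous
iterations~\cite{bt}, and the recursion for entrywise second moments from
the classical analysis of the least-mean-square (LMS)
filter~\cite{hs,fw}.

The method of~\cite{chen} does not apply to PSO-Fed as it stands. A vector
spliced from two others can be longer than both, the server performs no
contracting update, and each download reuses the selection matrix of the
preceding upload. We handle this by applying convexity entry by entry, and
by treating an upload and the \emph{next} download as a single step. Our
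contributions are the following.
\begin{itemize}
\item We obtain mean convergence, mean-square convergence, and the
steady-state MSE from one elementary estimate with an explicit rate. The
proof uses no result from the works above.
\item We allow for the dependence between uploads and downloads, which the
derivation in~\cite{lari} leaves out.
\item We show that two statements of~\cite{lari} need qualification. The
mean-square condition can fail for correlated input entries, and the
closed-form MSE can fail when uploads and downloads are dependent.
\end{itemize}

Section~\ref{sec:model} sets up the problem, and
Section~\ref{sec:analysis} contains the results and their complete proof.
Section~\ref{sec:examples} gives examples, including the two
counterexamples. Sections~\ref{sec:discussion} and~\ref{sec:conclusion}
discuss the scope of the results and conclude. The appendices serve only to
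verify one counterexample.

\section{Problem Formulation}\label{sec:model}

We recall the data model, the algorithm, and the attack of~\cite{lari}.

\subsection{System Model}

At iteration $n\ge0$, client $k\in\{1,\dots,K\}$ observes
$\mb x_{k,n}\in\mathbb R^D$ and
\[
y_{k,n}=\mb x_{k,n}\T\mb w^\star+\nu_{k,n},
\]
where $\nu_{k,n}$ is noise. The server and the clients hold estimates
$\mb w_n$ and $\mb w_{k,n}$ of $\mb w^\star$, with deterministic initial
values. Their errors are $\mb u_n=\mb w^\star-\mb w_n$ and
$\mb v_{k,n}=\mb w^\star-\mb w_{k,n}$. We collect them in
$\mb e_n=\mathrm{col}\{\mb u_n,\mb v_{1,n},\dots,\mb v_{K,n}\}$.

\subsection{PSO-Fed}

The server schedules a set $\Scal_n$ of $m\ge1$ clients, and $a_{k,n}$ is
the indicator of $k\in\Scal_n$. Each selection matrix $\mb S_{k,n}$ is
diagonal, with $M\ge1$ ones and $D-M$ zeros on its diagonal. Put $p_e=M/D$.

A scheduled client first overwrites the entries marked by $\mb S_{k,n}$
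with those of the server. Every client then takes an LMS step of size
$\mu$. Finally, each scheduled client uploads the entries marked by
$\mb S_{k,n+1}$. The server completes each upload with its own entries and
averages the results.

\subsection{Model-Poisoning Attacks}

Client $k$ adds $\mb d_{k,n}=\beta_k\tau_{k,n}\bm\delta_{k,n+1}$ to its
upload. Here $\beta_k\in\{0,1\}$ marks the Byzantine clients, $\tau_{k,n}$
is Bernoulli with parameter $p_a$, and $\bm\delta_{k,n+1}$ has mean zero
and covariance $\sigma_B^2\I$. With
$\mb G_{k,n}=\I-\mu\mb x_{k,n}\mb x_{k,n}\T$, the download, the local
step, and the upload become
\begin{subequations}\label{rec}
\begin{align}
\mb z_{k,n}&=a_{k,n}\mb S_{k,n}\mb u_n
 +(\I-a_{k,n}\mb S_{k,n})\mb v_{k,n},\label{down}\\
\mb v_{k,n+1}&=\mb G_{k,n}\mb z_{k,n}-\mu\mb x_{k,n}\nu_{k,n},
 \label{local}\\
\mb u_{n+1}&=\frac1m\sum_{k\in\Scal_n}
 \big[\mb S_{k,n+1}(\mb v_{k,n+1}-\mb d_{k,n})\notag\\
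 &\hspace{22mm}+(\I-\mb S_{k,n+1})\mb u_n\big].\label{up}
\end{align}
\end{subequations}
The prediction error of client $k$ is
$\epsilon_{k,n}=\mb x_{k,n}\T\mb z_{k,n}+\nu_{k,n}$, and the steady-state
MSE is $\Ecal=\lim_n\frac1K\sum_k\E\epsilon_{k,n}^2$.

\section{Performance Analysis}\label{sec:analysis}

We work under the following assumptions.

\noindent A1: The inputs are independent over $k$ and $n$. The law of
$\mb x_{k,n}$ depends only on $k$ and has finite fourth moments, and
$\mb R_k=\E[\mb x_{k,n}\mb x_{k,n}\T]\succ0$.

\noindent A2: The variables $\nu_{k,n}$, $\tau_{k,n}$, and
$\bm\delta_{k,n}$ are independent of one another and of the inputs, sets,
and selection matrices. The noise $\nu_{k,n}$ has mean zero and variance
$\sigma_{\nu_k}^2$.

\noindent A3: The sets $\Scal_n$ and the selection matrices are uniformly
distributed and independent over $n$. Within an iteration, the selection
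matrices are either independent across clients or common to all. The sets,
the selection matrices, and the inputs are independent families.

These assumptions spell out what~\cite{lari} uses when it factors and
evaluates expectations. In particular, stationarity cannot replace
independence in A1. If $K=D=1$ and one Gaussian input $x$ is repeated
forever, then $\E(1-\mu x^2)^n$ is unbounded for every $\mu>0$.

The factorizations in~\cite{lari} also treat uploads as independent of
downloads. This amounts to running \eqref{up} with an independent copy of
the sets and selection matrices, which we call the \emph{decoupled
recursion}. We treat both recursions together.

To state the results, let
\begin{align*}
\mb X_n&=\mathrm{bdiag}\{\mb0,\mb x_{1,n},\dots,\mb x_{K,n}\},&
\bc R&=\E[\mb X_n\mb X_n\T].
\end{align*}
The operator $\bvec$ lists the entries of a matrix block by block. Let
$\bc K$ and $\bc H$ be the symmetric matrices that represent, under
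$\bvec$, the maps
\[
\mb Z\mapsto\bc R\mb Z+\mb Z\bc R,\qquad
\mb Z\mapsto\E[\mb X_n\mb X_n\T\mb Z\mb X_n\mb X_n\T].
\]
The mean-square threshold of~\cite{lari} is
\begin{equation}\label{mumax}
\mu_{\max}=\min\{1/\lambda_{\max}(\bc K^{-1}\bc H),\ 1/\lambda_+\},
\end{equation}
where $\lambda_+$ is the largest positive eigenvalue of
$\left[\begin{smallmatrix}\bc K/2&-\bc H/2\\ \I&\mb0\end{smallmatrix}\right]$,
or zero if there is none. Both maps vanish on the server's diagonal block,
which is omitted in \eqref{mumax} so that $\bc K$ is invertible. We prove
the following for both recursions.

\smallskip
\noindent R1: If $0<\mu<2/\max_k\lambda_{\max}(\mb R_k)$, then
$\E\mb e_n\to\mb0$ geometrically.

\noindent R2: The matrix $\E[\mb e_n\mb e_n\T]$ converges geometrically to
a finite limit, independent of $\mb e_0$, under either of these conditions:
\begin{itemize}
\item[(i)] each input has independent zero-mean entries, and
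$0<\mu<\mu_{\max}$;
\item[(ii)] $\mu>0$ and
$\mu\E[\|\mb x_{k,n}\|^2\mb x_{k,n}\mb x_{k,n}\T]\prec2\mb R_k$ for all
$k$.
\end{itemize}

\noindent R3: Under (i) or (ii), $\Ecal$ exists and is given by
\eqref{series}. For the decoupled recursion, it equals the formula
\eqref{closed} of~\cite{lari}.

\subsection{Two Scalar Inequalities}\label{sec:key}

For a random vector $\mb y\in\mathbb R^D$, write
\[
\mb h(\mb y)=\mathrm{col}\{\E y_1^2,\dots,\E y_D^2\}.
\]
Consider \eqref{rec} without noise or attack. We also allow the matrices
$\mb G_{k,n}$ to be replaced by their means. Suppose that, for some
$r\in\{1,2\}$ and $\gamma\in(0,1)$,
\begin{equation}\label{contract}
\|\mb h(\mb G_{k,n}\mb y)\|_r\le\gamma\|\mb h(\mb y)\|_r
\end{equation}
for all $k,n$ and all square-integrable $\mb y$ independent of
$\mb G_{k,n}$.

Condition on all the scheduled sets. For $n\ge1$, measure the errors just
before an upload by
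\[
s_n=\|\mb h(\mb u_{n-1})\|_r,\qquad
c_n=\max_k\|\mb h(\mb v_{k,n})\|_r.
\]
By \eqref{up} and \eqref{down}, each of
$\mb u_n,\mb z_{1,n},\dots,\mb z_{K,n}$ has the form
\[
\mb y=\mb W_0\mb u_{n-1}+\sum_{l=1}^K\mb W_l\mb v_{l,n},
\]
where the $\mb W_l$ are nonnegative diagonal matrices with sum $\I$. They
depend only on the selection matrices of index $n$, so they are independent
of $(\mb u_{n-1},\mb v_{1,n},\dots,\mb v_{K,n})$. Since A3 treats all
entries alike, $\E\mb W_l=\alpha_l\I$ for scalars $\alpha_l\ge0$ with sum
one. Jensen's inequality, applied to each entry, gives the entrywise bound
\[
\mb h(\mb y)\le\alpha_0\mb h(\mb u_{n-1})
 +\sum_{l=1}^K\alpha_l\mb h(\mb v_{l,n}).
\]
Hence $\|\mb h(\mb y)\|_r\le\alpha_0s_n+(1-\alpha_0)c_n$. For
$\mb y=\mb u_n$ we have $\alpha_0=1-p_e$. For $\mb y=\mb z_{k,n}$ we apply
\eqref{contract}. The result is
\begin{equation}\label{two}
\boxed{\begin{aligned}
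s_{n+1}&\le(1-p_e)s_n+p_ec_n,\\
c_{n+1}&\le\gamma\max\{s_n,c_n\}.
\end{aligned}}
\end{equation}

Put $V_n=\max\{s_n,c_n/\sqrt\gamma\}$ and
\[
\theta=1-p_e(1-\sqrt\gamma)\in[\sqrt\gamma,1).
\]
By \eqref{two}, $s_{n+1}\le\theta V_n$ and
$c_{n+1}/\sqrt\gamma\le\sqrt\gamma\,V_n$, so $V_{n+1}\le\theta V_n$.
Also $V_1\le\|\mb e_0\|^2$, because $\|\mb z_{k,0}\|\le\|\mb e_0\|$.
Using $\E\|\mb y\|^2\le\sqrt D\,\|\mb h(\mb y)\|_r$, we conclude that
\begin{equation}\label{decay}
\E\|\mb e_n\|^2\le(K+1)\sqrt D\;\theta^{n-1}\|\mb e_0\|^2,\quad n\ge1.
\end{equation}
The bound is the same for every schedule, so it also holds without
conditioning.

\subsection{Mean Convergence}

Take the conditional expectation of \eqref{rec} given all sets and
selection matrices. The noise and attack terms vanish, and $\mb G_{k,n}$
becomes $\I-\mu\mb R_k$. In the range of R1, these matrices have spectral
norm below one, so they satisfy \eqref{contract} with $r=1$. By
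\eqref{decay}, the conditional mean of $\mb e_n$ tends to zero
geometrically in mean square. Its expectation $\E\mb e_n$ therefore does so
as well, which proves R1.

\subsection{Mean-Square Convergence}

We first verify \eqref{contract}, dropping the indices $k,n$. Under (ii),
\[
\E[\mb G\T\mb G]
=\I-\mu\big(2\mb R-\mu\E[\|\mb x\|^2\mb x\mb x\T]\big)\prec\I,
\]
which gives \eqref{contract} with $r=1$.

Under (i), we have $\E[G_{ij}G_{il}]=0$ for $j\ne l$. Indeed, one of $j,l$,
say $l$, differs from $i$, and the product is then $x_l$ times a function
of the other entries. Thus $\mb h(\mb G\mb y)=\bm\Gamma\mb h(\mb y)$, where
the matrix $\Gamma_{ij}=\E G_{ij}^2$ is symmetric and nonnegative. For
$\mb t\ne\mb0$ and $\mb Z=\mathrm{diag}\{\mb t\}$,
\[
\|\mb t\|^2-\mb t\T\bm\Gamma\mb t
=\mu\big(2\tr(\mb Z\mb R\mb Z)-\mu\E(\mb x\T\mb Z\mb x)^2\big).
\]
The expression in parentheses is the quadratic form of $\bc K-\mu\bc H$ at
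$\mb Z$, placed in the diagonal block of client $k$. It is positive because
$\mu<1/\lambda_{\max}(\bc K^{-1}\bc H)$. Since
$|\mb t\T\bm\Gamma\mb t|\le|\mb t|\T\bm\Gamma|\mb t|$, the spectral norm of
$\bm\Gamma$ is below one. This gives \eqref{contract} with $r=2$.

We now restore the noise and the attack. Stack them as $\bm\nu_n$ and
$\mb d_n$, with zeros in the server's position. Their covariances are
\begin{align*}
\bm\Theta&=\mathrm{diag}\{0,\sigma_{\nu_1}^2,\dots,\sigma_{\nu_K}^2\},\\
\bm\Omega&=p_a\sigma_B^2\,
 \mathrm{bdiag}\{\mb0,\beta_1\I,\dots,\beta_K\I\}.
\end{align*}
Let $\bc A_n$ and $\bc B_{n+1}$ be the matrices by which \eqref{down} and
the unattacked \eqref{up} act on the stacked errors. Let
$\bc C_{n+1}\mb d_n$ have server block
$\frac1m\sum_{k\in\Scal_n}\mb S_{k,n+1}\mb d_{k,n}$ and zeros elsewhere.
Then
\begin{equation}\label{stack}
\mb e_{n+1}=\bc M_n\mb e_n-\mu\bc B_{n+1}\mb X_n\bm\nu_n
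 -\bc C_{n+1}\mb d_n,
\end{equation}
where $\bc M_n=\bc B_{n+1}(\I-\mu\mb X_n\mb X_n\T)\bc A_n$. Write
$\bm\Phi_{n,j}=\bc M_{n-1}\cdots\bc M_j$, with $\bm\Phi_{j,j}=\I$.
Applying \eqref{decay} to basis vectors and shifting time gives
\begin{equation}\label{prod}
\E\|\bm\Phi_{n,j}\|_F^2=O(\theta^{n-j}).
\end{equation}

Let $\bm\Sigma_n$ be either a fixed positive semidefinite matrix or
$\bc A_n\T\bc R\bc A_n$, and write
$\|\mb e\|_{\bm\Sigma}^2=\mb e\T\bm\Sigma\mb e$. Given the inputs, sets,
and selection matrices, all the $\bm\nu_j$ and $\mb d_j$ are centered and
uncorrelated. Unrolling \eqref{stack} therefore produces no cross terms.
After shifting each disturbance to time zero, we obtain
\begin{align}
\E\|\mb e_n\|_{\bm\Sigma_n}^2
={}&\E\|\bm\Phi_{n,0}\mb e_0\|_{\bm\Sigma_n}^2\notag\\
&+\sum_{j=1}^n\big[\mu^2t_j(\mb N_\phi)+t_j(\mb N_\omega)\big],
\label{var}
\end{align}
where
\begin{gather*}
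t_j(\mb N)=\E\tr(\bm\Sigma_j\bm\Phi_{j,1}\mb N\bm\Phi_{j,1}\T),\\
\mb N_\phi=\bc B_1\mb X_0\bm\Theta\mb X_0\T\bc B_1\T,\qquad
\mb N_\omega=\bc C_1\bm\Omega\bc C_1\T.
\end{gather*}
The matrices $\bm\Sigma_j$, $\bc B_1$, and $\bc C_1$ are uniformly bounded,
and $\mb X_0$ is independent of $\bm\Phi_{j,1}$. By \eqref{prod}, the first
term on the right of \eqref{var} is $O(\theta^n)$ and the $j$th summand is
$O(\theta^j)$. As the fixed weight is arbitrary, R2 follows.

\subsection{Mean Square Error}

Take $\bm\Sigma_n=\bc A_n\T\bc R\bc A_n$. Since $\mb x_{k,n}$ is
independent of $\mb z_{k,n}$, we have
$\sum_k\E\epsilon_{k,n}^2=\E\|\mb e_n\|_{\bm\Sigma_n}^2+\tr\bm\Theta$.
Letting $n\to\infty$ in \eqref{var} yields
\begin{equation}\label{series}
\Ecal=
\underbrace{\frac{\mu^2}K\sum_{j\ge1}t_j(\mb N_\phi)}_{\Ecal_\phi}
+\underbrace{\frac1K\sum_{j\ge1}t_j(\mb N_\omega)}_{\Ecal_\omega}
+\underbrace{\frac{\tr\bm\Theta}K}_{\Ecal_\Theta}.
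\end{equation}
The attack enters through $\Ecal_\omega$ alone.

Now consider the decoupled recursion. Let $\bc Q_A$, $\bc Q_B$, and $\bc F$
represent $\mb Z\mapsto\E[\mb Y\mb Z\mb Y\T]$ for $\mb Y=\bc A_0$,
$\bc B_1$, and $\bc M_0$, respectively. The three factors of $\bc M_0$ are
independent, so
\[
\bc F=\bc Q_B(\I-\mu\bc K+\mu^2\bc H)\bc Q_A,
\]
which is the matrix used in~\cite{lari}. The $\bc M_n$ are also
independent, so $\bc F^j$ represents
$\mb Z\mapsto\E[\bm\Phi_{j,0}\mb Z\bm\Phi_{j,0}\T]$. By \eqref{prod}, its
spectral radius satisfies $\rho(\bc F)\le\theta<1$.

For $\mb N=\mb N_\phi$ or $\mb N_\omega$, the matrices $\mb N$,
$\bm\Phi_{j,1}$, and $\bc A_j$ are independent. Hence
\[
t_j(\mb N)=(\bc Q_A\T\bvec\bc R)\T\bc F^{j-1}\bvec(\E\mb N).
\]
Put $\bm\phi=\bvec(\E\mb N_\phi)$ and $\bm\omega=\bvec(\E\mb N_\omega)$.
Summing the geometric series in \eqref{series} gives
\begin{equation}\label{closed}
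\Ecal=\frac{(\mu^2\bm\phi+\bm\omega)\T(\I-\bc F\T)^{-1}
 \bc Q_A\T\bvec\bc R+\tr\bm\Theta}{K}.
\end{equation}
This proves R3 and completes the proof of the main result.

\subsection{Optimal Stepsize}

The series also confirms the observation in~\cite{lari} that an attack
moves the best stepsize away from zero. Let
$\lambda=\min_k\lambda_{\min}(\mb R_k)$. For small $\mu$, condition (ii)
holds and we may take $\gamma=1-\mu\lambda$, so that
$1-\theta\ge p_e\mu\lambda/2$. By \eqref{decay},
$\Ecal_\phi=O(\mu^2/(1-\theta))=O(\mu)$. Without an attack, $\Ecal$ thus
approaches its lower bound $\Ecal_\Theta$ as $\mu\to0$.

Suppose instead that $\beta_kp_a\sigma_B^2>0$ for some $k$. The following
event has positive probability: client $k$ uploads at iteration $0$; all
selection matrices of indices $1,\dots,K+1$ mark the first entry; and, at
each iteration $n=1,\dots,K$, the same clients download and upload, client
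$n$ among them. On this event and at $\mu=0$, a unit perturbation in the
first entry of that initial upload shifts the first entry of every node by
$1/m$. The shift then persists forever. So, at $\mu=0$, the terms
$t_j(\mb N_\omega)$ with $j>K$ have a common positive lower bound.

Each term in \eqref{series} is a nonnegative polynomial in $\mu$. Fatou's
lemma now shows that $\Ecal\to\infty$ as $\mu\to0$, and that $\Ecal$ is
lower semicontinuous. Consequently, on any interval $(0,\bar\mu]$ where (i)
or (ii) holds, $\Ecal$ attains its minimum at some $\mu^*>0$.

\section{Analytical Examples}\label{sec:examples}

Our first example is the setting in which \cite{lari} finally evaluates
$\bc H$ and runs its experiments, namely
$\mb x_{k,n}\sim\mathcal N(\mb0,\varsigma_k^2\I)$. It falls under (i).
Moreover, (ii) reads
\[
0<\mu<\frac{2}{(D+2)\max_k\varsigma_k^2}.
\]
Testing $\bc K-\mu\bc H\succ0$ on the identity in each client's diagonal
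block shows that every $\mu\in(0,\mu_{\max})$ satisfies this inequality.
In this setting, the case $r=1$ alone therefore covers the whole range.

Our second example shows that \eqref{closed} needs decoupling. Let
$D=M=m=1$, with no observation noise. Let all clients be Byzantine and have
the same input law. Put $\gamma=\E(1-\mu x^2)^2$, assumed to lie in
$(0,1)$, and $\kappa=p_a\sigma_B^2>0$. Denote the limits of $\E u_n^2$ and
$\frac1K\sum_k\E z_{k,n}^2$ by $U$ and $Z$. Both recursions give
\[
Z=U/K+(1-1/K)\gamma Z.
\]
In PSO-Fed, the uploading client has just downloaded the server's model, so
$U=\gamma U+\kappa$. In the decoupled recursion, $U=\gamma Z+\kappa$. The
respective solutions are
\[
Z=\frac{\kappa}{(1-\gamma)(K-(K-1)\gamma)},\qquad
Z=\frac{\kappa}{(1-\gamma)K}.
\]
Since $\Ecal=Z\,\E x^2$, the two MSEs differ for every $K\ge2$.

Our third example shows that the independence of entries in (i) cannot be
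dropped. Take $K=D=2$ and $m=M=\mu=1$, with selection matrices independent
across clients. Let
$\mb J=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, and let
the inputs be zero-mean Gaussian with
\begin{equation}\label{counter}
\mb R_1=(\tfrac12-3\eta^2)\I+\eta\mb J,\quad
\mb R_2=\tfrac13\I-(\tfrac13-\eta^2)\mb J.
\end{equation}
For all sufficiently small $\eta>0$, Appendix~\ref{app:bound} shows that
$\mu<\mu_{\max}$. Yet Appendix~\ref{app:unstable} shows that
$\rho(\bc F)>1$ and that, in both recursions, $\E\|\mb e_n\|^2$ is
unbounded for some $\mb e_0$.

\section{Discussion}\label{sec:discussion}

All the stability statements come from \eqref{two}. The proof evaluates
none of the Kronecker moments tabulated in the appendices of~\cite{lari},
although they remain useful for computing \eqref{closed} numerically. It
needs no spectral theorem for matrix polynomials and never uses the second
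threshold in \eqref{mumax}.

The first inequality in \eqref{two} also supplies a step that is missing
from the matrix argument. The server's diagonal block of
$\I-\mu\bc K+\mu^2\bc H$ is the identity, so bounding $\rho(\bc F)$ by an
induced norm of that matrix cannot give $\rho(\bc F)<1$. The server's error
decays only because a fraction $p_e$ of it is replaced by client errors at
each iteration.

We have not proved the mean-square claim of~\cite{lari} for arbitrary
inputs, because \eqref{counter} refutes it. Condition (ii) is valid for
every input law in A1, but we do not claim that it is necessary. Likewise,
for PSO-Fed itself the exact MSE is \eqref{series}, and \eqref{closed} is in
general an approximation. We do not assess the truncated-series
approximation of $\mu^*$ in~\cite{lari}, or the remark there that the
attack-free MSE is monotone in $\mu$.

\section{Conclusion}\label{sec:conclusion}

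Observed just before an upload, PSO-Fed obeys two scalar inequalities
between the server's error and the largest client error. They give
geometric decay of the undisturbed recursion. Mean convergence, mean-square
convergence, and the steady-state MSE under model poisoning then follow by
conditioning and superposition.

\appendices

\section{The Stepsize Bound in the Third Example}\label{app:bound}

The eigenvalues of $\mb R_1$ are $\frac12\pm\eta-3\eta^2$, and those of
$\mb R_2$ are $\eta^2$ and $\frac23-\eta^2$. For small $\eta>0$ they lie in
$(0,1)$, and each client satisfies
\begin{equation}\label{lms}
\sum_i\frac{\lambda_i}{1-\lambda_i}=2-8\eta^2+O(\eta^3)<2.
\end{equation}
This is the classical stability condition for a single Gaussian LMS
filter~\cite{hs,fw}. We check directly that it gives $\mu_{\max}>1$.

If $1/t$ is a positive eigenvalue of the block matrix following
\eqref{mumax}, then $2\I-t\bc K+t^2\bc H$ is singular. Since
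$\bc K\prec2\I$ and $\bc H\succeq0$, this forces $t>1$.

It remains to show that $\bc K-\bc H\succ0$, which can be done block by
block. Number the server $0$ and put $\mb R_0=\mb0$. On a block $(a,b)$
with $a\ne b$, the eigenvalues are $\lambda+\lambda'-\lambda\lambda'>0$,
where $\lambda$ and $\lambda'$ are eigenvalues of $\mb R_a$ and $\mb R_b$.

On a client's diagonal block, the quadratic form splits over symmetric and
antisymmetric matrices, and $\bc H$ vanishes on the latter. For a symmetric
$\mb Z$, written in an eigenbasis of the client's covariance, the Gaussian
fourth-moment formula gives the value
\[
\sum_{i,j}(\lambda_i+\lambda_j-2\lambda_i\lambda_j)Z_{ij}^2
-\Big(\sum_i\lambda_iZ_{ii}\Big)^2.
\]
All coefficients of the first sum are positive. By the Cauchy--Schwarz
inequality, the subtracted square is at most
\[
\Big(\sum_i\frac{\lambda_i}{2(1-\lambda_i)}\Big)
\sum_i2\lambda_i(1-\lambda_i)Z_{ii}^2.
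\]
The first factor is below one by \eqref{lms}, so the form is positive
definite.

\section{Instability in the Third Example}\label{app:unstable}

By \eqref{var}, which holds for every $\mu$, disturbances only increase
$\E\|\mb e_n\|^2$. We therefore omit them. Let
$\bm\xi_n=\mathrm{col}\{\mb u_{n-1},\mb v_{1,n},\mb v_{2,n}\}$, with blocks
numbered $0,1,2$. Then
\begin{equation}\label{xi}
\bm\xi_{n+1}=(\I-\mb X_n\mb X_n\T)\bc A_n\bc B_n\bm\xi_n.
\end{equation}
Let $\ell_n$ be the client that uploads in $\bc B_n$. The client that
downloads in $\bc A_n$ is uniform and independent of $(\bm\xi_n,\ell_n)$.
It equals $\ell_{n+1}$ in PSO-Fed and is independent of $\ell_{n+1}$ in the
decoupled recursion.

In both cases, the second moments of $\bm\xi_n$ given $\ell_n$ obey a
time-invariant linear recursion. The model is symmetric under swapping the
two entries, so this recursion preserves the form
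\[
\E[\bm\xi_{a,n}\bm\xi_{b,n}\T\mid\ell_n=\ell]
=f_{ab}^\ell\I+g_{ab}^\ell\mb J.
\]
On the coefficients $f,g$, it acts by a matrix
$\mb P(\eta)=\mb L(\eta)\mb Q$ that is polynomial in $\eta$.

The factor $\mb Q$ describes the upload and the download. As $m=1$, these
only copy entries between nodes. Hence $\mb Q$ is row-stochastic, and it
computes each $f_{aa}^\ell$ from coefficients of the form $f_{bb}^{\ell'}$.

The factor $\mb L(\eta)$ describes the local step. It multiplies a block
$(a,b)$ with $a\ne b$ by $(\I-\mb R_a)(\I-\mb R_b)$. It maps a diagonal
block $\mb Z$ to
\begin{equation}\label{diag}
\mb Z-2\mb R_a\mb Z+2\mb R_a^2\mb Z+\mb R_a\tr(\mb R_a\mb Z).
\end{equation}
At $\eta=0$, we have $\I-\mb R_1=\I/2$ and $\I-\mb R_2=(2\I+\mb J)/3$.
Moreover, \eqref{diag} then fixes the blocks $(0,0)$ and $(2,2)$ and sends
$(f_{11},g_{11})$ to $(f_{11},g_{11}/2)$.

Thus $\mb P(0)$ is the transition matrix of a Markov chain with killing,
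which moves from a coefficient to those from which it is computed. The
killing probability is $1/2$ at every coefficient with a node index equal
to $1$, except $f_{11}^\ell$. It is zero elsewhere.

Until the chain is killed, its first node index $a$ and its label $\ell$
can pass from any value to any other. Indeed, the node can stay fixed while
the label changes arbitrarily. Client $a$ with label $a$ can move to the
server, when it downloads an entry that the other client did not upload.
The server can move to either client.

It follows that $\mathcal T=\{f_{aa}^\ell\}$ is a closed irreducible class
without killing. From any other state the chain can reach first index $1$,
so it enters $\mathcal T$ or is killed with positive probability. Therefore
$1$ is an algebraically simple eigenvalue of $\mb P(0)$. Its left
eigenvector $\bm\pi$ is the stationary law on $\mathcal T$, which is
positive there. Its right eigenvector $\mb q\ge\mb0$ lists the
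probabilities of reaching $\mathcal T$, and $\bm\pi\T\mb q=1$.

The first-order perturbation formula for a simple
eigenvalue~\cite[Sec.~6.3]{hj} states that $\mb P(\eta)$ then has an
eigenvalue
\[
1+\eta\,\bm\pi\T\mb P'(0)\mb q+o(\eta).
\]
By \eqref{counter} and \eqref{diag}, the local step sends $f_{11}$ to
$f_{11}+\eta g_{11}+O(\eta^2)$, while the rows of $f_{00}$ and $f_{22}$ do
not change to first order. Hence
\[
\bm\pi\T\mb P'(0)\mb q
=\sum_{\ell=1}^2\pi(f_{11}^\ell)\,(\mb Q\mb q)(g_{11}^\ell).
\]
Both terms are nonnegative. The first is positive because of the path
\[
g_{11}^1\xrightarrow{\ \mb Q\ }g_{21}^2
\xrightarrow{\ \mb L(0)\ }f_{21}^2
\xrightarrow{\ \mb Q\ }f_{11}^1\in\mathcal T.
\]
In the first move, client $2$ uploads the first entry and client $1$
downloads it. The second move has weight $1/6$. In the third, client $1$
uploads the first entry and client $2$ downloads it.

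So $\rho(\mb P(\eta))>1$ for small $\eta>0$. The expected squared norm of
the product of $n$ steps of \eqref{xi} must then grow exponentially. This
product is $(\I-\mb X_n\mb X_n\T)\bc A_n\bm\Phi_{n,1}\bc B_1$, where
$\bc A_n$ and $\bc B_1$ are bounded and $\mb X_n$ is independent of the
other factors. Hence $\E\|\bm\Phi_{n,1}\|_F^2$ grows exponentially, and
some basis vector $\mb e_0$ makes $\E\|\mb e_n\|^2$ unbounded. For the
decoupled recursion, this growth also gives $\rho(\bc F)>1$.

\begin{thebibliography}{11}

\bibitem{mcmahan}
H.~B. McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas,
``Communication-efficient learning of deep networks from decentralized
data,'' in \emph{Proc. AISTATS}, 2017.

\bibitem{psofed}
V.~C. Gogineni, S.~Werner, Y.-F. Huang, and A.~Kuh,
``Communication-efficient online federated learning framework for nonlinear
regression,'' in \emph{Proc. IEEE ICASSP}, 2022, arXiv:2110.06556.

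\bibitem{partial}
R.~Arablouei, S.~Werner, Y.-F. Huang, and K.~Do\u{g}an\c{c}ay,
``Distributed least mean-square estimation with partial diffusion,''
\emph{IEEE Trans. Signal Process.}, vol.~62, no.~2, 2014.

\bibitem{lari}
E.~Lari, R.~Arablouei, V.~C. Gogineni, and S.~Werner, ``Resilience in
online federated learning: Mitigating model-poisoning attacks via partial
sharing,'' arXiv:2403.13108, 2024.

\bibitem{pao}
F.~Gauthier, V.~C. Gogineni, S.~Werner, Y.-F. Huang, and A.~Kuh,
``Asynchronous online federated learning with reduced communication
requirements,'' arXiv:2303.15226, 2023.

\bibitem{prism}
E.~Lari, R.~Arablouei, and S.~Werner, ``Communication-efficient
Byzantine-robust federated conformal prediction via partial sharing,''
arXiv:2602.18396, 2026.

\bibitem{chen}
J.~Chen and A.~H. Sayed, ``Diffusion adaptation strategies for distributed
optimization and learning over networks,'' \emph{IEEE Trans. Signal
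Process.}, vol.~60, no.~8, 2012, arXiv:1111.0034.

\bibitem{bt}
D.~P. Bertsekas and J.~N. Tsitsiklis, \emph{Parallel and Distributed
Computation: Numerical Methods}. Prentice-Hall, 1989.

\bibitem{hs}
L.~L. Horowitz and K.~D. Senne, ``Performance advantage of complex LMS for
controlling narrow-band adaptive arrays,'' \emph{IEEE Trans. Acoust.,
Speech, Signal Process.}, vol.~29, no.~3, 1981.

\bibitem{fw}
A.~Feuer and E.~Weinstein, ``Convergence analysis of LMS filters with
uncorrelated Gaussian data,'' \emph{IEEE Trans. Acoust., Speech, Signal
Process.}, vol.~33, no.~1, 1985.

\bibitem{hj}
R.~A. Horn and C.~R. Johnson, \emph{Matrix Analysis}, 2nd~ed. Cambridge
University Press, 2013.

\end{thebibliography}

\end{document}
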